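# Extremal networks for source localization under exponential incubation noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a diffusion starts at a known time, crosses each edge in unit time, and is seen by $r\ge 2$ observers after independent exponential delays, the error exponent of source localization is the smallest pairwise Chernoff distance between source candidates. We ask how large this exponent can be over all networks. Normalized by the noise parameter, its maximum is exactly $\lfloor 2r/3\rfloor$. The value $2r/3$ is attained on $N$-node networks of maximum degree four and diameter $O(\log N)$, using only $O(\log N/\log\log N)$ observers. Hubs are an obstruction: over networks with a node of degree at least $\Delta$, the best exponent per observer is $1/2+\gamma\Delta^{-2/3}$, where $0.7765<\gamma<0.7772$ for large $\Delta$. The same analysis shows that, for small $\varepsilon$, the largest Z-channel code correcting a fraction $1/4+\varepsilon$ of errors has between $0.2419\,\varepsilon^{-3/2}$ and $0.2423\,\varepsilon^{-3/2}$ words. The best earlier constants we know of differ by a factor of about 14.**

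***Keywords*—source localization, error exponent, extremal graphs, Z-channel, Plotkin bound**

## I. Introduction

The origin of an epidemic or a rumor usually has to be inferred from the times at which a few monitored nodes show symptoms. Most work on this problem fixes the network and designs the estimator or the placement of observers [1], [2]. Zejnilović, Xavier, Gomes and Sinopoli [3] modeled incubation periods as exponential noise and identified the error exponent with a minimum Chernoff distance. They showed that, after normalization, it is at most the number $r$ of observers. Among the topologies they evaluated with all $N$ nodes observed, the path did best, with the value $\lceil N/2\rceil$.

We ask which networks are best in this model. Extremal questions have been studied for noiseless localization, that is, for resolving sets [4], [5]. They have also been studied for weak $k$-resolving sets [6], which measure separation in the $\ell_1$ norm. There the bound $r$ is attained by paths. The Chernoff distance behaves differently, and we obtain three results.

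First, the true maximum is $\lfloor 2r/3\rfloor$ for every $2\le r\le N$, and a tree with at most three legs attains it (Theorem 1). Second, optimal networks need not be long and thin. We construct optimal networks whose diameter is logarithmic, with as few observers as such a diameter allows, up to a constant factor (Theorem 2). Third, an exponent above $1/2$ per observer by a fixed margin forces bounded degrees. We bound the largest possible degree, and the bound is tight within $0.12\%$ as the margin vanishes (Theorems 3 and 4).

The third result rests on the observation that the neighbors of a node form a code for the asymmetric distance of the Z-channel. Polyanskii and Zhang [7] proved that the largest code correcting a fraction $1/4+\varepsilon$ of asymmetric errors has size $\Theta(\varepsilon^{-3/2})$; see also [8], [9]. The best leading constants we know of are $3\sqrt3/128\approx0.041$ from below [7] and $1/\sqrt3\approx 0.577$ from above [8]. We narrow this range to $[0.2419,\,0.2423]$.

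## II. Source localization model

We use the model of [3]. The network is a connected undirected graph with $N\ge2$ nodes and graph distance $d$. The observers are $r$ distinct nodes $O_r=\{o_1,\dots,o_r\}$. A uniformly random source $i$ starts the diffusion at time $0$. We observe the vector $\boldsymbol a^i=(d(i,o_l))_{l\le r}$ with independent exponential noise of rate $\lambda$ added to each entry. Write $p_i$ for the density of the observation.

For a real vector $\boldsymbol v$ with positive and negative parts $\boldsymbol v^+$ and $\boldsymbol v^-$, define the norm

$$\|\boldsymbol v\|=\max\{\mathbf 1^T\boldsymbol v^+,\mathbf 1^T\boldsymbol v^-\}=\tfrac12\|\boldsymbol v\|_1+\tfrac12|\mathbf 1^T\boldsymbol v|. \tag{1}$$

By [3], the Chernoff distance between $p_i$ and $p_j$ is $\lambda\mathcal C(i,j)$, where $\mathcal C(i,j)=\|\boldsymbol a^i-\boldsymbol a^j\|$. Let $C(O_r)=\min_{i\ne j}\mathcal C(i,j)$. Let $C(r)$ be the maximum of $C(O_r)$ over all sets of $r$ observers in the given network.

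The error probability $P_e$ of the maximum likelihood estimator satisfies $NP_e=\int(\sum_ip_i-\max_ip_i)$. The integrand is at least each $\min\{p_i,p_j\}$ with $i<j$, and at most the sum of these minima. Direct integration gives $\int\min\{p_i,p_j\}=e^{-\lambda\mathcal C(i,j)}$, so for every $\lambda>0$,

$$N^{-1}e^{-\lambda C(O_r)}\le P_e\le Ne^{-\lambda C(O_r)}.$$

Thus $C(O_r)$ is the normalized exponent for vanishing noise, as shown in [3]. It also governs the error at a fixed noise level whenever it is much larger than $\log N$.

The *step* from a node $v$ to a neighbor $u$ is the vector $\boldsymbol a^u-\boldsymbol a^v\in\{-1,0,1\}^r$. In a bipartite network, steps have no zero entries.

## III. The largest error exponent

### A. The two-thirds limit

A large exponent requires most observers to move in the same direction along every edge. Two such steps from the same node are then hard to tell apart.

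*Theorem 1:* Let $2\le r\le N$. Every network and every observer set satisfy $C(O_r)\le\lfloor 2r/3\rfloor$. Equality holds for some $N$-node tree and some observer set.

*Proof:* Put $C=C(O_r)$ and let $v$ minimize $\mathbf 1^T\boldsymbol a^v$. Every step from $v$ has nonnegative sum, so by (1) it has at least $C$ entries equal to $+1$. If $v$ is a leaf, only an observer located at $v$ can give such an entry, and $C\le1$. Otherwise, let $\boldsymbol s,\boldsymbol s'$ be the steps to two neighbors. The vector $(\boldsymbol s-\boldsymbol s')^+$ vanishes wherever $s'_l=1$ and is at most $2$ elsewhere. The same holds with $\boldsymbol s$ and $\boldsymbol s'$ exchanged. Hence $C\le\|\boldsymbol s-\boldsymbol s'\|\le2(r-C)$, which proves the bound.

For $r=2$, a path with an observed endpoint attains the bound. For $r\ge3$, put $k=\lfloor2r/3\rfloor$ and $b=\lceil k/2\rceil$. Then $2b\le r-1$ and $r-b\ge k$. Attach to a center two legs of $b$ nodes each, and a third leg containing the remaining nodes, if any. Observe all nodes of the first two legs and any $r-2b$ other nodes.

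As in the analysis of trees in [6], consider the middle of the path between two nodes $i$ and $j$. If the middle is an edge, $\mathcal C(i,j)$ is at least the number of observers on either side of it. One side has at least $\min\{r-b,2b\}\ge k$ observers. If the middle is a node, $\mathcal C(i,j)$ is at least twice the number of observers in the branch containing $i$, and likewise for $j$. This gives at least $r-1\ge k$ at a node of degree two, and at least $2b\ge k$ at the center. ∎

### B. Optimal networks of logarithmic diameter

The trees above have diameter linear in $N$. To build compact networks, we use a lemma that settles all nearby pairs at once.

*Lemma 1:* Let $H$ be a bipartite network with a given observer set, and suppose $\mathcal C(u,v)\ge C$ whenever $d(u,v)\in\{1,2\}$. Replace each edge by a path of $L$ edges. The new distance vectors are $L$ times the linear interpolation of the old ones. Any two distinct nodes that lie on one edge of $H$, or on two edges of $H$ with a common endpoint, satisfy $\mathcal C\ge C$.

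*Proof:* The interpolation property holds because the distances from an observer to the two ends of an edge of $H$ differ by exactly one. For a pair as in the statement, the difference of the distance vectors is $\pm(p\boldsymbol s-p'\boldsymbol s')$. Here $\boldsymbol s,\boldsymbol s'$ are steps of $H$ from a common node, and $p\ge p'\ge0$ are integers. If $p>p'$, every entry of $p\boldsymbol s-p'\boldsymbol s'$ has the sign of the corresponding entry of $\boldsymbol s$ and modulus at least one. The norm is then at least $\|\boldsymbol s\|\ge C$. If $p=p'$, the two edges differ and the norm is $p\|\boldsymbol s-\boldsymbol s'\|\ge C$. ∎

*Theorem 2:* There is an absolute constant $K$ with the following properties.

(a) For infinitely many $N$, there is an $N$-node network of maximum degree four and diameter at most $K\log N$ in which $C(r)=2r/3$ for every multiple $r$ of three satisfying

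$$\frac{K\log N}{\log\log N}\le r\le\frac{N}{K\log N}.$$

(b) For every $0<\eta<1$, there are arbitrarily large networks of maximum degree four and diameter at most $(K/\eta)\log N$ in which $C(N)\ge(2/3-\eta)N$.

The network is a variant of the lamplighter graph, which also underlies the cube-connected cycles of [10]. The random choice of observers follows the coin-weighing argument of Erdős and Rényi [11].

*Proof:* **Construction.** Let $n$ be large and $n\le\ell\le n^2$. Let $T$ be the tree with three legs of length $\ell$, indexed by $\mathbb Z_3$. Write $(b,t)$ for the point at depth $t$ on leg $b$. Let $Y$ be a 6-cycle in which three alternate nodes are *labeled* by $\mathbb Z_3$. The other three nodes are called *midpoints*.

A node of $H$ is a pair $(\xi,v)$, with $n$ *lamps* $\xi\in Y^n$ and a position $v\in T$. Either all lamps are at labeled nodes, or exactly one lamp $\xi_k$ is at a midpoint and $v$ has depth $k$. There are two kinds of edges. When all lamps are labeled, $v$ may move along an edge of $T$. When $v$ has depth $k\in\{1,\dots,n\}$, the lamp $\xi_k$ may move along an edge of $Y$. The graph $H$ is connected and bipartite, with maximum degree four.

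Let $G$ be obtained by replacing each edge of $H$ by a path of $L=400$ edges. It has $N=3^{n+1}(L\ell+O(n))$ nodes and diameter $O(\ell)$. We view its nodes as pairs $(\xi,v)$ whose coordinates may lie inside edges of $Y$ or $T$. At most one lamp of any node is unlabeled.

Given $\Omega\subseteq\mathbb Z_3^n$ with $|\Omega|=m$, place $r=3m$ observers at the nodes

$$o=(y,(c,\ell)),\qquad y=\omega+c\mathbf 1,\quad \omega\in\Omega,\ c\in\mathbb Z_3.$$

For $P=(\xi,(b,t))$, let $f$ be the least index $j$ with $\xi_j\ne y_j$, and let $f=\infty$ if there is none. A path from $P$ to $o$ must set every lamp, and it can move lamp $j$ only at depth $j$. If $c\ne b$, it passes every depth anyway. If $c=b$, it must descend to depth $\min\{t,f\}$ before climbing to depth $\ell$. Therefore

$$\frac{d(P,o)}L=\ell+t+\sum_{j}d_Y(\xi_j,y_j)-2\,\mathbb I_{\{c=b\}}\min\{t,f\}. \tag{2}$$

**Nearby pairs.** Direct each edge of $H$ away from the center of $T$, or from a labeled lamp value to a midpoint. By (2), the step along a directed edge is $-1$ on a set $A$ of observers and $+1$ elsewhere:

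- If lamp $k$ moves toward the label $x$, then $A=\{y_k=x\}$ and $|A|=m$.
- If $v$ moves from depth $t-1$ to $t$ on leg $b$, then $A=\{c=b,\ f\ge t\}$. Here $|A|\le m$, with equality for $t=1$.

So adjacent nodes have $\mathcal C\ge2m$. The entries of each directed step sum to at least $m$, so the ends of a directed path of length two also have $\mathcal C\ge2m$.

Now take two edges that both leave a node or both enter it. Their sets $A$ are disjoint, and at least one has size $m$. This is immediate at the center of $T$ and at a midpoint. At a labeled node of depth $k\le n$, the two lamp edges have the sets $\{y_k=x\}$ with $x\ne\xi_k$, while the set of the outgoing tree edge lies inside $\{y_k=\xi_k\}$. The two steps thus differ by $2$, with the same sign, in $m$ entries. Again $\mathcal C\ge2m$, so Lemma 1 applies with $C=2m$.

**Remaining pairs.** Let $P=(\xi,v)$ and $Q=(\xi',v')$ be a pair not covered by Lemma 1, so that $d(P,Q)\ge L$. Write $v=(b,t)$ and $v'=(b',t')$, and put

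$$D(o)=\frac{d(P,o)-d(Q,o)}{L},\qquad \psi_j=d_Y(\xi_j,\cdot)-d_Y(\xi'_j,\cdot)\ \text{ on }\mathbb Z_3.$$

We show that, for a suitable $\Omega$, every such pair has $|D|\ge1/5$ at no fewer than $m/20$ observers. By (1), this gives $\mathcal C(P,Q)\ge\frac12\cdot\frac m{20}\cdot\frac L5=2m$.

*Case 1: $d_Y(\xi_j,\xi_j')<1/5$ for all $j$.* Then $\xi$ and $\xi'$ differ in at most two lamps, so $|\sum_j\psi_j(y_j)|<2/5$.

We claim that $d_T(v,v')\ge3/5$. Suppose not. If $P$ and $Q$ have the same unlabeled lamp, then $v=v'$ and $d(P,Q)<L/5$. Otherwise both lie within $L/5$ of the same copy of $T$, and $d(P,Q)<L$. Either conclusion is a contradiction.

If $v$ and $v'$ lie on a common leg, the $m$ observers on another leg have $|D|\ge|t-t'|-2/5\ge1/5$. If not, then $t+t'\ge3/5$, and we may assume $t\le t'$. Since $f\ge1$, the $m$ observers with $c=b$ have

$$D\le t-t'-2\min\{t,1\}+2/5\le-1/5.$$

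*Case 2: $d_Y(\xi_j,\xi_j')\ge1/5$ for some $j$.* We first check that

$$\max\psi_j-\min\psi_j\ge2\min\{1,d_Y(\xi_j,\xi_j')\}\ge2/5.$$

For points on equal or adjacent edges of $Y$, direct evaluation shows that the left side is $2d_Y(\xi_j,\xi_j')$. For disjoint edges, use symmetry to put $\xi_j$ on the edge leading from label $0$ toward label $1$. The function $d_Y(\cdot,2)-d_Y(\cdot,0)$ equals $2$ on this edge and is at most $0$ on the three edges disjoint from it.

Choose $c\notin\{b,b'\}$. On the observers of leg $c$, (2) gives

$$D=t-t'+\sum_j\psi_j(\omega_j+c). \tag{3}$$

Let $h$ be the number of lamps in which $\xi$ and $\xi'$ differ, and let $\omega$ be uniform on $\mathbb Z_3^n$. Conditioning on all coordinates but the one above shows that $\Pr(|D|<1/5)\le2/3$. Also, at least $h-2$ terms of the sum are independent and uniform on $\{-2,0,2\}$. The local limit theorem gives $\Pr(|D|<1/5)\le K_0/\sqrt h$ for an absolute constant $K_0$. Let $p_h$ be the smaller of the two bounds.

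Take $\Omega$ to be a uniformly random $m$-subset. The probability that fewer than $m/20$ of its elements have $|D|\ge1/5$ is at most

$$\binom m{\lfloor m/20\rfloor}p_h^{0.95m}\le\left(1.22\,p_h^{0.95}\right)^m\le(h+1)^{-\kappa m}$$

for an absolute $\kappa>0$, because $1.22\,(2/3)^{0.95}<0.84$. The number of functions (3) with a given $h$ is at most

$$O(\ell)\binom nh(6L)^{2h}=e^{O(h\log(2n/h))}\le(h+1)^{O(n/\log n)}.$$

The last inequality follows by treating $h\le\sqrt n$ and $h>\sqrt n$ separately. A union bound gives a suitable $\Omega$ whenever $K_1n/\log n\le m\le3^n$, with $K_1$ absolute. Taking $\ell=n$ and using Theorem 1 proves (a).

**All nodes observed.** Take $\Omega=\mathbb Z_3^n$. Each of the $3^{n+1}$ observers is the end of a pendant path consisting of $L(\ell-n)$ nodes of depth greater than $n$. Given $P\ne Q$, discard the at most two such paths that contain $P$ or $Q$. Their observers contribute $O(\ell)$ to the bound $\mathcal C(P,Q)\ge2\cdot3^n$. On each remaining path, $d(P,\cdot)-d(Q,\cdot)$ is constant. Hence

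$$C(N)\ge L(\ell-n)\left(2\cdot3^n-O(\ell)\right)=\left(\tfrac23-O(n/\ell)\right)N.$$

Taking $\ell$ to be a large enough constant times $n/\eta$ proves (b). ∎

The orders in (a) cannot be improved. Theorem 3 below shows that $C(O_r)=2r/3$ forces all degrees to be at most $23$, so the diameter is $\Omega(\log N)$. A positive exponent requires distinct distance vectors, so $N\le(\text{diameter}+1)^r$; see [4]. At logarithmic diameter this means $r=\Omega(\log N/\log\log N)$.

## IV. The effect of hubs

For $1/2<\rho\le1$, put

$$\sigma=\sqrt{2\rho-1},\qquad U(\rho)=\frac12\left(\frac{\pi\rho}{\sigma}\right)^3.$$

If $C(O_r)\ge\rho r$, the steps from any node are vectors in $[-1,1]^r$ at pairwise distance at least $\rho r$. Regard a vector $\boldsymbol x^i\in[-1,1]^r$ as a random variable $X_i$, evaluated at a uniformly random coordinate, and let $\mu_i=EX_i$. By (1), the condition $\|\boldsymbol x^i-\boldsymbol x^j\|\ge\rho r$ says that $E|X_i-X_j|+|\mu_i-\mu_j|\ge2\rho$. Since $|a-b|\le1-ab$ on $[-1,1]$, it implies

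$$EX_iX_j\le|\mu_i-\mu_j|-\sigma^2. \tag{4}$$

For vectors with entries $\pm1$, the two conditions are equivalent.

### A. Upper bound on the degree

The bounds of [7], [8] cut a code into slices of nearly constant weight and apply a Plotkin-type bound [12] to each slice. We replace the slices by overlapping cosine windows.

*Theorem 3:* Let $1/2<\rho\le1$. A set of vectors in $[-1,1]^r$ with pairwise distances at least $\rho r$ in the norm (1) has at most $U(\rho)$ elements. In particular, if $C(O_r)\ge\rho r$, then every node has degree at most $U(\rho)$.

*Proof:* For real $c$, define

$$h=h(c)=\sqrt{\rho^2+c^2}-(1-\rho).$$

This function is positive and convex, with $|h'|<1$, and it satisfies $h-\sigma^2=c^2/(1+h)$. Let $g_c(t)=\cos\frac{\pi(t-c)}{2h}$ on $I=[c-h,c+h]$, and let $g_c=0$ outside $I$. We claim that

$$Q:=\sum_ig_c(\mu_i)^2\le\frac{\pi^2\rho}{4h(c)}. \tag{5}$$

Put $g_i=g_c(\mu_i)\ge0$ and $S=\sum_ig_i$. We may assume $S>0$, and we let $\bar\mu=\sum_ig_i\mu_i/S$. By (4) and $EX_i^2\le1=2\rho-\sigma^2$,

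$$S^2\bar\mu^2\le E\Big(\sum_ig_iX_i\Big)^2\le2\rho Q-\sigma^2S^2+\sum_{i,j}g_ig_j|\mu_i-\mu_j|.$$

Let $F(t)=\sum_{\mu_i\le t}g_i$. Its average over $I$ is $\bar F=S/2+S(c-\bar\mu)/(2h)$. Therefore

$$\sum_{i,j}g_ig_j|\mu_i-\mu_j|=2\int_IF(S-F)=hS^2-\frac{S^2(c-\bar\mu)^2}{h}-2\int_I(F-\bar F)^2.$$

Since $\bar\mu^2+(c-\bar\mu)^2/h\ge c^2/(1+h)=h-\sigma^2$, the last two displays give $\int_I(F-\bar F)^2\le\rho Q$. The function $g_c$ vanishes at both ends of $I$, so integration by parts gives

$$Q=\int_Ig_c\,dF=-\int_Ig_c'\,(F-\bar F).$$

As $\int_I(g_c')^2=\pi^2/(4h)$, the Cauchy–Schwarz inequality yields $Q^2\le\rho Q\pi^2/(4h)$. This proves (5).

Next we average over the windows. Fix $\mu$. For $|u|<1$, the equation $c+uh(c)=\mu$ has a unique solution $c(u)$, and $c'(u)=-h/(1+uh')<0$. Using $1/(1+z)\ge1-z$ for $z>-1$,

$$\int_{\mathbb R}\frac{g_c(\mu)^2}{h(c)}\,dc=\int_{-1}^1\frac{\cos^2(\pi u/2)}{1+uh'(c(u))}\,du\ge1-\int_{-1}^1u\,h'(c(u))\cos^2\frac{\pi u}2\,du\ge1.$$

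The last inequality follows by pairing $u$ with $-u$, since $h'(c(u))$ decreases in $u$. Dividing (5) by $h(c)$ and integrating, we find that the number of vectors is at most $\frac{\pi^2\rho}4\int_{\mathbb R} h(c)^{-2}dc$.

To evaluate the integral, substitute $c=\rho\sinh z$ and define $\varphi\in(0,\pi/2]$ by $\cos\varphi=(1-\rho)/\rho$. Then $\sin\varphi=\sigma/\rho$. Multiply the standard identity

$$\int_{\mathbb R}\frac{dz}{\cosh z-\cos\varphi}=\frac{2(\pi-\varphi)}{\sin\varphi}$$

by $\cos\varphi$ and differentiate with respect to $\cos\varphi$. This gives

$$\rho\int_{\mathbb R}\frac{dc}{h(c)^2}=\int_{\mathbb R}\frac{\cosh z\,dz}{(\cosh z-\cos\varphi)^2}=\frac{2\pi-2\varphi+\sin2\varphi}{\sin^3\varphi}\le\frac{2\pi\rho^3}{\sigma^3}.$$

The number of vectors is therefore at most $U(\rho)$. ∎

### B. A nearly matching construction

As in [7], we arrange the vectors in clusters of equal mean. In [7] the clusters are independent. Here their fluctuations are correlated, so that (4) is nearly tight between neighboring clusters as well. Put

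$$\theta=72\ln^2(9/8)=0.9988\ldots$$

*Lemma 2:* For every $\theta'<\theta$, there are $\alpha,\beta>0$ with $\alpha^2/\beta\ge\theta'\pi^2/8$ and a uniformly bounded random sequence $(Z_j)_{j\ge0}$ such that

$$EZ_j=0,\qquad EZ_j^2=1-\alpha,\qquad EZ_iZ_j\le\beta|i-j|-\alpha\quad(i\ne j).$$

*Proof:* For an integer $k\ge2$, let $W_k$ be the $2k$-periodic function with $W_k(d)=1-2|d|/k$ for $|d|\le k$. It satisfies $W_k(d+k)=-W_k(d)$. Hence the matrix $\mathbf W=(W_k(i-j))_{0\le i,j<k}$ has eigenvectors $(e^{\mathrm i\phi j})_j$, where $\phi$ runs over the odd multiples of $\pi/k$.

The second difference $2W_k(d)-W_k(d-1)-W_k(d+1)$ equals $4/k$ at $d=0$ and vanishes for $0<d<k$. The eigenvalues are therefore $1/(k\sin^2(\phi/2))$. With $w_k=k\sin^2\frac\pi{2k}$, the matrix $\mathbf R=\mathbf I-w_k\mathbf W$ is positive semidefinite.

Let $(Z_0,\dots,Z_{k-1})$ be $\mathbf R^{1/2}$ applied to a vector of independent uniform signs, and extend the sequence by $Z_{j+k}=-Z_j$. Then $|Z_j|\le\sqrt k$. At lag $d$, the covariance is $-w_kW_k(d)$, plus $(-1)^{d/k}$ if $k$ divides $d$.

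Now let $J$ be a large integer, and first choose $k$ uniformly from $\{8J+1,\dots,9J\}$. Put $\alpha=Ew_k$ and $\beta=E(2w_k/k)$. As $J\to\infty$,

$$\alpha\sim\frac{\pi^2\ln(9/8)}{4J},\qquad\beta\sim\frac{\pi^2}{144J^2},\qquad\frac{\alpha^2}\beta\to\frac{\theta\pi^2}8.$$

The mean and variance of $Z_j$ are as required. Let $\Gamma_k(d)=W_k(d)-1+2d/k$, which is nonnegative and nondecreasing for $d\ge0$. For $d\ge1$,

$$EZ_jZ_{j+d}\le\beta d-\alpha-E[w_k\Gamma_k(d)]+\Pr(2k\mid d).$$

It remains to show that $\Pr(2k\mid d)\le E[w_k\Gamma_k(d)]$. If $2k$ divides $d$, the quotient lies in $[d/(18J),\,d/(16J))$, an interval of length $d/(144J)$. There are three ranges.

- For $d\le16J$, the probability is zero.
- For $16J<d\le144J$, it is at most $1/J$. Here $\Gamma_k(d)\ge\Gamma_k(16J)=4(16J/k-1)$, and
$$J\,E[w_k\Gamma_k(16J)]\to\pi^2\left(\tfrac29-\ln\tfrac98\right)>1.03.$$
- For $d>144J$, it is at most $d/(72J^2)$. Here $\Gamma_k(d)\ge d/(9J)$, and $w_k\ge1/(4J)$ for large $J$, so $E[w_k\Gamma_k(d)]\ge d/(36J^2)$.

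The inequality thus holds for all $d$ once $J$ is large. ∎

*Theorem 4:* As $\rho\downarrow1/2$, there are sets of at least $(\theta-o(1))U(\rho)$ vectors in $\{\pm1\}^r$ with pairwise distances at least $\rho r$. There are also networks with $C(O_r)\ge\rho r$ that have a node of degree at least $(\theta-o(1))U(\rho)$.

*Proof:* Fix $\theta'<\theta$, the objects of Lemma 2, and a large integer $B$. Let $\sigma\to0$, with implied constants depending on these choices.

**Random variables.** We build independent blocks $b=1,\dots,B^2$, each with its own copy of $(Z_j)$. In block $b$, put

$$u_b=1+\frac{(b+2)^2}{B^2},\qquad n=\left\lfloor\frac{\alpha}{\sigma^2u_b}\right\rfloor,\qquad \nu_j=\frac{b\sigma}B+\frac{j\beta}n.$$

The block has one cluster of $n$ variables with values $\pm1$ for each $j\ge0$ with $\nu_j\le(b+1)\sigma/B-\sigma^{3/2}$.

To generate cluster $j$, round $n\nu_j+\sqrt nZ_j$ at random, without bias, to one of the two nearest integers with the parity of $n$. Call the result $S_j$, and note that $|S_j|=O(\sqrt n)$. Then choose the cluster uniformly among the sign vectors with sum $S_j$. All these choices are independent given $(Z_j)$.

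Each variable in cluster $j$ has mean $\nu_j$. Variables $X,X'$ in different clusters $i,j$ of the block satisfy

$$\operatorname{Cov}(X,X')=\frac{EZ_iZ_j}n\le|\nu_i-\nu_j|-\frac\alpha n.$$

Rounding adds at most $1$ to the variance of $S_j$, so two variables in the same cluster satisfy

$$\operatorname{Cov}(X,X')=\frac{\operatorname{Var}S_j-n(1-\nu_j^2)}{n(n-1)}\le-\frac\alpha n+O(\sigma^4).$$

Moreover, $\alpha/n\ge\sigma^2u_b\ge\sigma^2+\nu_i\nu_j+\sigma^2/B^2$. Thus, for small $\sigma$, (4) holds within each block with slack at least $\sigma^2/(2B^2)$.

Any two distinct variables have $|EXX'|=O(\sigma^2)$. Means in different blocks differ by at least $\sigma^{3/2}$, so (4) holds between blocks with the same slack. All means are at least $\sigma/B$, so the slack persists when we adjoin the negatives of all the variables.

Before adjoining the negatives, the number of variables is

$$q=(1+o(1))\frac{\alpha^2}{\beta\sigma^3}\sum_{b=1}^{B^2}\frac1{Bu_b^2}.$$

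As $B\to\infty$, the sum tends to $\int_0^\infty(1+u^2)^{-2}du=\pi/4$. Since $U(\rho)\sim\pi^3/(16\sigma^3)$, the limit of $2q/U(\rho)$ can be made larger than any number below $\theta$ by the choice of $\theta'$ and $B$.

**Vectors.** Draw $\lceil\sigma^{-6}\rceil$ independent samples of the random vector in $\{\pm1\}^q$ just constructed. Append the $q$ vectors $\mathbf 1-2\boldsymbol e_i$, where $\boldsymbol e_i$ are the unit vectors. Call the resulting list $\boldsymbol z^1,\dots,\boldsymbol z^r$. Let $\boldsymbol x^1,\dots,\boldsymbol x^q\in\{\pm1\}^r$ be the rows of the matrix with these columns.

We have $q=O(\sigma^{-3})$. By Hoeffding's inequality and a union bound, all empirical first and second moments are within $\sigma^{5/2}$ of their true values with probability tending to one. Each value of the random vector has probability $e^{-\Omega(\sigma^{-2})}$, so the columns are also distinct with probability tending to one. Fix an outcome with both properties.

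The slack absorbs the sampling error, so the $2q$ vectors $\pm\boldsymbol x^i$ have pairwise distances at least $\rho r$. This proves the first assertion. The empirical means exceed $\sigma^2$, so $\|\boldsymbol x^i\|\ge\rho r$ as well. The appended columns make $\boldsymbol x^1,\dots,\boldsymbol x^q$ linearly independent.

**Network.** Let $H$ be the grid on $\{-1,0,1\}^q$, with observers at the corners $\boldsymbol z^1,\dots,\boldsymbol z^r$. Its center has degree $2q$. A node $\boldsymbol t$ has distance vector $q\mathbf 1-\sum_it_i\boldsymbol x^i$. The steps from any node are thus distinct members of $\{\pm\boldsymbol x^i\}$, and Lemma 1 applies with $C=\rho r$.

By linear independence, the map $\boldsymbol t\mapsto\sum_it_i\boldsymbol x^i$ sends disjoint edges of $H$ to disjoint compact segments. These segments are at distance at least some $\delta>0$ from each other. Replacing each edge by a path of $L\ge\rho r/\delta$ edges therefore gives $C(O_r)\ge\rho r$. ∎

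### C. Consequences

*Corollary 1:* Let $\rho^*(\Delta)$ be the supremum of $C(O_r)/r$ over all networks with a node of degree at least $\Delta$ and all observer sets. As $\Delta\to\infty$,

$$\theta^{2/3}\frac{\pi^2}{2^{11/3}}-o(1)\le\Delta^{2/3}\left(\rho^*(\Delta)-\tfrac12\right)\le\frac{\pi^2}{2^{11/3}}+o(1).$$

Both constants lie strictly between $0.7765$ and $0.7772$.

*Proof:* By Theorem 3, the degrees are bounded unless $\rho\le1/2+o(1)$. Now invert $U(\rho)\sim\pi^3/(16\sigma^3)$ in Theorems 3 and 4, using $\rho-1/2=\sigma^2/2$. ∎

*Corollary 2:* Let $M(\varepsilon)$ be the largest size of a binary code, of any length $r$, that corrects $\lceil(1/4+\varepsilon)r\rceil$ asymmetric errors. Then

$$(\theta-o(1))\frac{\pi^3}{128}\,\varepsilon^{-3/2}\le M(\varepsilon)\le\frac{\pi^3}{128}(1+4\varepsilon)^3\varepsilon^{-3/2}.$$

The upper bound holds for $0<\varepsilon\le1/4$. The lower bound holds as $\varepsilon\to0$, with codes of length $O(\varepsilon^{-3})$.

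*Proof:* A code in $\{0,1\}^r$ corrects $t$ asymmetric errors if and only if its pairwise distances in the norm (1) exceed $t$ [7]. Passing to the alphabet $\pm1$ doubles these distances. The upper bound is Theorem 3 with $\rho=1/2+2\varepsilon$. For the lower bound, apply the construction in Theorem 4 with $\rho=1/2+2\varepsilon+\varepsilon^2$. Its length is $r=\Theta(\varepsilon^{-3})$, so the extra distance $\varepsilon^2r/2$ covers the rounding. ∎

## V. Conclusion

Under unit propagation times and exponential incubation noise, no network gives a normalized error exponent above two thirds per observer when $r\ge2$. This limit is attained on networks of bounded degree and logarithmic diameter. A single node of large degree lowers it to about one half.

Two questions remain open here. Our bounds on the largest degree, and on the size of Z-channel codes, differ asymptotically by the factor $\theta=0.9988\ldots$, so we have not determined the exact leading constant. We also do not know whether a family of expanders can approach the value two thirds.

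## References

[1] P. Pinto, P. Thiran, and M. Vetterli, "Locating the source of diffusion in large-scale networks," *Physical Review Letters*, vol. 109, 2012.

[2] B. Spinelli, L. E. Celis, and P. Thiran, "The effect of transmission variance on observer placement for source-localization," *Applied Network Science*, vol. 2, art. 20, 2017.

[3] S. Zejnilović, J. Xavier, J. Gomes, and B. Sinopoli, "Selecting observers for source localization via error exponents," *IEEE International Symposium on Information Theory*, 2015.

[4] S. Khuller, B. Raghavachari, and A. Rosenfeld, "Landmarks in graphs," *Discrete Applied Mathematics*, vol. 70, no. 3, pp. 217–229, 1996.

[5] J. Geneson, S. Kaustav, and A. Labelle, "Extremal results for graphs of bounded metric dimension," arXiv:2008.13302, 2020.

[6] I. Peterin, J. Sedlar, R. Škrekovski, and I. G. Yero, "Resolving vertices of graphs with differences," arXiv:2309.00922, 2023.

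[7] N. Polyanskii and Y. Zhang, "Codes for the Z-channel," *IEEE Transactions on Information Theory*, vol. 69, no. 10, pp. 6340–6357, 2023.

[8] A. Lebedev, V. Lebedev, and N. Polyanskii, "Two-stage coding over the Z-channel," arXiv:2010.16362, 2020.

[9] V. S. Lebedev and N. A. Polyanskii, "Coding in a Z-channel in case of many errors," *Problems of Information Transmission*, vol. 57, no. 2, pp. 129–135, 2021.

[10] F. P. Preparata and J. Vuillemin, "The cube-connected cycles: a versatile network for parallel computation," *Communications of the ACM*, vol. 24, no. 5, 1981.

[11] P. Erdős and A. Rényi, "On two problems of information theory," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, vol. 8, 1963.

[12] M. Plotkin, "Binary codes with specified minimum distance," *IRE Transactions on Information Theory*, vol. 6, no. 4, 1960.
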